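# An Elementary Convergence Proof for Economic Automatic Generation Control on a Linearized Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Zhao, and Chen modified automatic generation control (AGC) so that it restores the nominal frequency and solves the economic dispatch (ED) problem at the same time. We give a short, self-contained proof of their convergence theorem. One argument covers their conventional, economic, and hybrid controllers, from any initial state. We work in their setting: a linearized lossless network with positive damping, frequency bias equal to damping, their gain condition, and differentiable convex costs for which ED has a solution. The proof consists of an energy identity and four applications of one calculus lemma. It uses no duality, invariance principle, strict convexity, or Lipschitz condition. The auxiliary controller variables converge in their line form, which is the form that enters the optimization problem. We show that their bus form can drift.**

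***Index Terms*—Automatic generation control, Barbălat's lemma, convergence, economic dispatch, power networks.**

## I. Introduction

A power network responds to a load change on two time scales. Automatic generation control (AGC) brings the frequency back to its nominal value, and economic dispatch (ED) later redistributes the generation at least cost. Li, Zhao, and Chen [1] merged the two tasks into one distributed controller, the economic AGC. Their main result [1, Theorem 5] states that the closed loop converges to an optimal dispatch. Theorems 3 and 7 of [1] are the corresponding results for the conventional AGC, which is based on area control errors (ACEs), and for a hybrid of the two.

In this paper, we prove the three theorems by one elementary argument. We keep the linearized model, the frequency bias, and the gain condition of [1]. The costs need only be convex and differentiable, with the minimum of ED attained.

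The idea is to follow the marginal costs instead of the generator outputs. When a cost has a flat part, the dissipated energy does not locate the output, but it still forces the marginal cost to converge. It also forces the frequency deviation to zero. The swing equation then shows that the rate of change of the outputs tends to zero, and the governor equation shows that the controller's price signal converges. Hence the whole system comes to rest. One calculus lemma justifies all the differentiations in this chain.

### A. Literature Review

The proof in [1] interprets the closed loop as a partial primal-dual algorithm, following [2]. It forms a reduced Lagrangian, characterizes its saddle points by strong duality, and identifies an invariant set [1, Propositions 11 and 12, Lemmas 13 and 14, Theorem 15]. The details are given for the conventional AGC and use strict convexity of its quadratic cost. The costs in the ED problem of [1] are only assumed to be convex and differentiable.

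The shortest proof we know for a loop of this type is due to Stegink, De Persis, and van der Schaft [3, Theorem 1]. It treats a nonlinear network model locally, using optimality conditions, a shifted energy function, strict convexity, and LaSalle's invariance principle. Costs that are not strictly convex are handled there by changing the controller [3, Section IV-D]. Kasis *et al.* [4] allow general dissipative generator dynamics and obtain local convergence to a set of optimal equilibria, again with strictly convex costs and the invariance principle. Yu *et al.* [5] study a closely related loop with strictly convex, twice continuously differentiable costs, and also cite Barbălat's lemma. For general saddle flows, [6] and [7] give criteria that relax strictness, both based on invariance principles. The criterion in [7] is an observability condition and assumes Lipschitz gradients. Our chain of limits is an asymptotic counterpart of checking such a condition.

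The tools we use are known. The change of variables and the quadratic function come from [1], and the direct energy computation is the passivity argument of [3] and [4]. The calculus lemma is Barbălat's [8]; see [9] for a direct proof. Its use in place of the invariance principle is a familiar technique [10]. Recentering the energy at a cluster point is standard, in the spirit of [11], and appears in [1] and [3].

Our contribution is the short passage from the energy identity to rest, by way of the marginal costs. Compared with [3], it removes duality, the invariance principle, and the theory of limit sets behind that principle. It also covers all differentiable convex costs with a solvable ED problem without changing the controller.

Section II presents the model. Section III describes the equilibrium points and the energy balance. Section IV states the convergence theorem, whose proof is in the Appendix. Section V examines its formulation through three examples.

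## II. System Model

### A. Network Dynamics With AGC

Let $(\mathcal N,\mathcal E)$ be a connected network with arbitrarily oriented lines. Its incidence matrix $A$ is defined by $(A^\top x)_{ij}=x_i-x_j$. The controllers communicate over a subset $\mathcal E_c\subseteq\mathcal E$, and $G$ consists of the corresponding columns of $A$. If $\mathcal E_c$ is empty, all terms containing $G$ are absent.

The bus variables are the frequency deviation $\omega$, the mechanical power $p$, and the power command $u$. The constant load change is $d$. In [1], $p,u,d$ are written $P^M,P^C,P^L$. The line variables are the flows $P$ on $\mathcal E$ and the auxiliary variables $\gamma$ on $\mathcal E_c$. The generation cost is $C(p)=\sum_jC_j(p_j)$, where each $C_j:\mathbb R\to\mathbb R$ is convex and differentiable. Thus $C_j'$ is nondecreasing, and it is continuous because a derivative has no jumps.

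The inertia $M$, damping $D$, time constants $T$, droop $R$, line coefficients $B$, and gains $K,\Gamma$ are diagonal matrices with positive diagonal entries. We assume the gain condition

$$R_jK_jM_j<1\qquad\text{for all }j\in\mathcal N. \tag{1}$$

It is stated in [1, Theorem 3] and makes the step sizes of all three controllers in [1] positive. Define

$$\beta:=(R^{-1}-KM)^{-1},\qquad \mu:=\beta(KM\omega-u). \tag{2}$$

By (1), the diagonal entries of $\beta$ are positive. The closed loop is

$$M\dot\omega=p-d-D\omega-AP \tag{3a}$$
$$\dot P=BA^\top\omega \tag{3b}$$
$$T\dot p=u-\beta^{-1}\nabla C(p)-R^{-1}\omega \tag{3c}$$
$$\dot u=-K(D\omega+AP-G\gamma) \tag{3d}$$
$$\dot\gamma=\Gamma G^\top\mu. \tag{3e}$$

As in the theorems of [1], the frequency bias in (3d) equals the damping. The three controllers are the following special cases.

- *ACE-based AGC* [1, (9)]: $\mathcal E_c=\emptyset$ and $C_j(p_j)=\beta_jp_j^2/2$.
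- *Economic AGC* [1, (12), (13)]: $\mathcal E_c=\mathcal E$.
- *Hybrid AGC* [1, (16)]: $\mathcal E_c$ is the set of lines whose ends lie in the same control area.

The implementations [1, (13), (16)] store one auxiliary variable per bus, which we call $\sigma_j$. These obey $\dot\sigma=\epsilon_\gamma\mu$ with $\epsilon_\gamma>0$, and they enter the other equations only through $\gamma_{ij}=\sigma_i-\sigma_j$. This gives (3) with $\Gamma=\epsilon_\gamma I$.

### B. Dispatch Problem

The dispatch problem associated with $\mathcal E_c$ is

**ED**
$$\min_{p,\gamma}\ C(p)\qquad\text{s.t.}\quad p=d+G\gamma. \tag{4}$$

The kernel of $G^\top$ consists of the vectors that are constant on each connected component of $(\mathcal N,\mathcal E_c)$. The range of $G$ is its orthogonal complement, so (4) requires generation to match load on each component. For the economic AGC, this is problem [1, (5)]. For the hybrid AGC, it is problem [1, (14)], provided that each area is connected by its own lines.

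The theorems of [1] also refer to the problem

**OGC**
$$\min_{\omega,P,p,\gamma}\ C(p)+\tfrac12\omega^\top D\omega\qquad\text{s.t.}\quad p=d+D\omega+AP,\quad p=d+G\gamma. \tag{5}$$

For the three controllers, (5) is OGC-1, OGC-2, and OGC-3 of [1], respectively.

## III. Equilibrium Points and Energy Balance

We use $\mu$ as a state in place of $u$, which is an invertible linear change of variables. By (2), we have $\beta u=\beta KM\omega-\mu$ and $(\beta K)^{-1}\dot\mu=M\dot\omega-K^{-1}\dot u$. Hence (3) becomes

$$M\dot\omega=p-d-D\omega-AP \tag{6a}$$
$$B^{-1}\dot P=A^\top\omega \tag{6b}$$
$$\beta T\dot p=-\nabla C(p)-\omega-\mu \tag{6c}$$
$$(\beta K)^{-1}\dot\mu=p-d-G\gamma \tag{6d}$$
$$\Gamma^{-1}\dot\gamma=G^\top\mu. \tag{6e}$$

We abbreviate this as $\dot z=F(z)$, where $z=(\omega,P,p,\mu,\gamma)$ and $F$ is continuous.

*Proposition 1:* System (6) has an equilibrium point if and only if ED has a solution. Every equilibrium point is optimal for ED and OGC and satisfies $\omega=0$ and $\mu=-\nabla C(p)$.

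*Proof:* ED is the unconstrained minimization of the convex function $\gamma\mapsto C(d+G\gamma)$. Its solutions are therefore characterized by

$$p=d+G\gamma,\qquad G^\top\nabla C(p)=0. \tag{7}$$

Given a solution, set $\omega=0$ and $\mu=-\nabla C(p)$, and let $P$ be $\gamma$ extended by zero to $\mathcal E$. Then $AP=G\gamma$, and all right-hand sides in (6) vanish.

Conversely, at an equilibrium point $A^\top\omega=0$, and in particular $G^\top\omega=0$. Equations (6a) and (6d) give $\omega^\top D\omega=\omega^\top(G\gamma-AP)=0$, so $\omega=0$. Now (6c)–(6e) give $\mu=-\nabla C(p)$ and (7). Finally, the point is feasible for OGC, and its objective value is the minimum of ED, which is a lower bound for OGC. ■

The coefficients on the left of (6) define a norm by

$$\|z\|^2:=\omega^\top M\omega+P^\top B^{-1}P+p^\top\beta Tp+\mu^\top(\beta K)^{-1}\mu+\gamma^\top\Gamma^{-1}\gamma .$$

*Lemma 2:* Let $\bar z$ be any equilibrium point. Write $\tilde z=z-\bar z$, and let $e=\nabla C(p)-\nabla C(\bar p)$ be the error in marginal cost. Along every solution of (6),

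$$\frac{d}{dt}\,\tfrac12\|\tilde z\|^2=-\sum_jD_j\omega_j^2-\sum_j\tilde p_je_j, \tag{8}$$

and every summand is nonnegative. In particular, $\|z(t)-\bar z\|$ is nonincreasing.

*Proof:* Subtract the equilibrium equations from (6) and use $\bar\omega=0$. The derivative equals

$$\omega^\top(\tilde p-D\omega-A\tilde P)+\tilde P^\top A^\top\omega-\tilde p^\top(e+\omega+\tilde\mu)+\tilde\mu^\top(\tilde p-G\tilde\gamma)+\tilde\gamma^\top G^\top\tilde\mu .$$

All terms cancel in pairs except those in (8). Since $C_j'$ is nondecreasing, $\tilde p_je_j\ge0$. ■

## IV. Convergence of ACE-Based, Economic, and Hybrid AGC

*Theorem 3:* Consider the model of Section II, with differentiable convex costs and the gain condition (1). Suppose that ED has a solution. Then, from any initial state, every solution of (3) extends to all $t\ge0$ and converges to an equilibrium point $(\omega^*,P^*,p^*,u^*,\gamma^*)$. This point is optimal for ED and OGC, and

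$$\omega^*=0,\qquad u_j^*=\frac{1-R_jK_jM_j}{R_j}\,C_j'(p_j^*)\quad\text{for all }j\in\mathcal N .$$

*Proof:* See the Appendix. ■

For the economic AGC, this is [1, Theorem 5], and for the hybrid AGC it is [1, Theorem 7]. In both cases $\gamma^*$ is the line variable of OGC. For the ACE-based AGC, the only feasible dispatch is $p=d$. Thus ED has a solution and $u^*=p^*=d$, which gives [1, Theorem 3].

*Remark:* The existence of an optimum is also assumed in [1, Appendix B], and it is necessary. Since $F$ is continuous, the limit of a convergent solution is an equilibrium point, and by Proposition 1 it solves ED.

## V. Case Study

The following examples explain the formulation of Theorem 3. They are not used in its proof.

*Flat Costs:* Apply the economic AGC to two connected buses with $C_j(p_j)=p_j$. Every balanced dispatch is optimal and occurs at an equilibrium point. Here $e\equiv0$, and zero dissipation in (8) does not imply $p=\bar p$. That implication is the step at which [1, Lemma 13] and [3, Theorem 1] use strict convexity. Theorem 3 applies without change.

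*Drift of the Bus Variables:* Theorem 3 and Proposition 1 give $\dot\sigma=\epsilon_\gamma\mu\to-\epsilon_\gamma\nabla C(p^*)$. Therefore

$$\sigma_j(t)/t\to-\epsilon_\gamma C_j'(p_j^*).$$

For instance, apply the economic AGC to four buses with $C_j(p_j)=p_j^2$ and a total load change of 1. Then $p_j^*=1/4$ and $\sigma_j(t)/t\to-\epsilon_\gamma/2$. Theorems 5 and 7 of [1] must thus be read as statements about the differences $\gamma_{ij}=\sigma_i-\sigma_j$. For the bus variables themselves, convergence is false in general.

*Gain Condition:* Take one bus with $M=D=T=R=1$, $K=2$, $d=0$, and $C(p)=p^2$. Then (1) fails, $\beta=-1$, and (3) reads

$$\dot\omega=p-\omega,\qquad \dot p=u+2p-\omega,\qquad \dot u=-2\omega .$$

The system matrix has trace 1, so some solutions are unbounded. Hence (1) cannot simply be omitted.

## VI. Conclusion

We have derived the three convergence theorems of [1] from an energy identity and Barbălat's lemma. Following the marginal costs makes strict convexity and invariant sets unnecessary. The result is confined to the linearized model under (1), with frequency bias equal to damping. We do not address the question, raised in [1], of which other bias values guarantee convergence.

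## Appendix: Proof of Convergence

### A. A Calculus Lemma

We use Barbălat's lemma [8], [9] in the following form.

*Lemma 4:* Let $F$ be a continuous vector field on a Euclidean space, and let $z$ be a bounded solution of $\dot z=F(z)$ on $[0,\infty)$. Let $y(t)=h(z(t))$, where $h$ is continuously differentiable. If $y(t)$ has a finite limit, then $\dot y(t)\to0$.

*Proof:* It suffices to treat scalar $h$. The solution stays in a compact set and has bounded velocity, so $\dot y=\nabla h(z)^\top F(z)$ is uniformly continuous in $t$. Given $\varepsilon>0$, choose $s>0$ such that $\dot y$ varies by at most $\varepsilon$ on any interval of length $s$. By the mean value theorem,

$$|\dot y(t)|\le\frac{|y(t+s)-y(t)|}{s}+\varepsilon ,$$

and the fraction tends to zero as $t\to\infty$. ■

### B. Proof of Theorem 3

Fix an equilibrium point $\bar z$, which exists by Proposition 1, and use the notation of Lemma 2. Solutions exist locally because $F$ is continuous. By Lemma 2 they are bounded, so they extend to all $t\ge0$. Let $z$ be one of them. We apply Lemma 4 to $\|\tilde z\|^2$, $\omega$, $\dot\omega$, and $\mu$, in that order.

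*1) Frequency and Marginal Cost:* The nonincreasing function $\|\tilde z\|^2$ has a limit, so its derivative tends to zero. By (8), $\omega\to0$ and $\tilde p_je_j\to0$ for each $j$. Given $\varepsilon>0$, continuity of $C_j'$ at $\bar p_j$ provides $\delta>0$ such that $|e_j|\le\varepsilon$ whenever $|\tilde p_j|\le\delta$. Thus $|e_j|\le\max\{\varepsilon,\ \tilde p_je_j/\delta\}$ at all times, and so $e\to0$.

*2) Flows and Generation:* Since $\omega\to0$, Lemma 4 gives $\dot\omega\to0$. By (6a), $\dot\omega$ is an affine function of $z$, so Lemma 4 also gives $\ddot\omega\to0$. From (6b) and the derivative of (6a),

$$\dot P=BA^\top\omega\to0,\qquad \dot p=M\ddot\omega+D\dot\omega+A\dot P\to0 .$$

*3) Controller:* By (6c), $\tilde\mu=-\beta T\dot p-e-\omega\to0$. Lemma 4 gives $\dot\mu\to0$, and (6e) gives $\dot\gamma=\Gamma G^\top\tilde\mu\to0$.

*4) The Limit:* We have shown that $F(z(t))=\dot z(t)\to0$. Since $z$ is bounded, $z(t_k)\to z^*$ for some $z^*$ and some $t_k\to\infty$. By continuity, $F(z^*)=0$. Lemma 2, applied to $z^*$, shows that $\|z(t)-z^*\|$ is nonincreasing. It tends to zero along $t_k$, so $z(t)\to z^*$.

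By Proposition 1, the limit is optimal, with $\omega^*=0$ and $\mu^*=-\nabla C(p^*)$. Finally, (2) gives $u(t)\to\beta^{-1}\nabla C(p^*)$. ■
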